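# ON THE POSSIBLE PENALTY-TUNING CURVES OF A GLOBALLY LINEARLY CONVERGENT ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a convex problem $\min f(x)+g(y)$ subject to $Ax+By=b$. Let $N(\beta)$ be the number of iterations that the alternating direction method of multipliers (ADM or ADMM) with penalty $\beta$ needs to halve its error from every starting point. Standard rate estimates bound $N$ by a V-shaped function of $\beta$. This paper asks which functions $N$ can actually be, and answers up to absolute constant factors. We consider the generalized ADM with unit dual step, positive semidefinite proximal terms proportional to $\beta$, and strongly convex subproblems, on problems where it converges globally linearly to a single KKT point. Three constants $a,c,L$ of the problem confine $N$ between $V+L/V$ and $V+L$, where $V(\beta)=1+a\beta+c/\beta$. Within this band, the possible curves are exactly those of slope between $-1$ and $1$ on a log-log plot. Each of them occurs for the classic ADM on a quadratic problem with $O(1+\log L)$ variables.

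**Key words.** alternating direction method of multipliers, penalty parameter, linear convergence, error bound, quadratic growth

## 1. Introduction

We consider the problem
$$\min_{x,y}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=b,\tag{1.1}$$
where $f$ and $g$ are closed proper convex functions on Euclidean spaces. Its augmented Lagrangian is
$$\mathcal L_\beta(x,y,\lambda)=f(x)+g(y)-\lambda^T(Ax+By-b)+\tfrac\beta2\|Ax+By-b\|^2 .$$
For fixed $P,Q\succeq0$, the generalized ADM with unit dual step is
$$\begin{aligned}
y^{k}&=\arg\min_y\ \mathcal L_\beta(x^{k-1},y,\lambda^{k-1})+\tfrac\beta2\|y-y^{k-1}\|_Q^2,\\
x^{k}&=\arg\min_x\ \mathcal L_\beta(x,y^{k},\lambda^{k-1})+\tfrac\beta2\|x-x^{k-1}\|_P^2,\\
\lambda^{k}&=\lambda^{k-1}-\beta(Ax^{k}+By^{k}-b).
\end{aligned}\tag{1.2}$$
The classic ADM has $P=Q=0$. The prox-linear variants with positive semidefinite proximal terms also have this form.

Following Deng and Yin [1], we measure the distance from $u=(x,y,\lambda)$ to a KKT point $u^*$ in the seminorm given by
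$$G:=\operatorname{diag}(\beta H,\ \beta^{-1}I),\qquad H:=\operatorname{diag}(P+A^TA,\ Q).$$
The *tuning curve* of the problem is
$$N(\beta):=\min\{n\ge1:\ \|u^n-u^*\|_G\le\tfrac12\|u^0-u^*\|_G\ \text{ for every }u^0\}.$$
Our goal is to determine all tuning curves.

### 1.1. Background

Suppose that $f$ is $\nu_f$-strongly convex, $\nabla f$ is $L_f$-Lipschitz, and $A$ has full row rank. Work [1, (3.14)] shows that the classic ADM divides the squared error by at least $1+\delta$ at each step, where
$$\frac1\delta=\frac{\|A\|^2}{2\nu_f}\,\beta+\frac{L_f^2}{2\nu_f\lambda_{\min}(AA^T)}\,\frac1\beta .$$
It selects $\beta$ by minimizing this expression and leaves further analysis of the penalty open. Bounds of similar shape go back to [2]. Works [3, 4] give bounds that are tight or nearly tight over a class of problems, but such tightness does not describe the curve of a given problem. Exact rates are known in special cases, including certain quadratic programs [5] and pairs of subspaces [6]. For two subspaces the curve is flat.

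The closest results for an individual problem use error bounds. An error bound for the KKT system implies linear convergence [7]. Work [8] proves two-sided estimates for averaged iterations: an error-bound constant $E$ places the iteration count between the orders $E$ and $E^2$, and both orders occur. Work [9] shows that this constant can predict the rate of a primal-dual method poorly, and replaces it by the growth of a smoothed gap. To our knowledge, the set of possible curves has not been determined.

### 1.2. Summary of results

We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$, independent of the problem, its dimension, and all parameters. We write $X\asymp Y$ if both $X\lesssim Y$ and $Y\lesssim X$. Let
$$\rho(\beta,\beta'):=\max\{\beta/\beta',\ \beta'/\beta\}.$$

**Definition 1.1.** Let $a,c\ge0$ and $L\ge1+ac$, and put $V(\beta):=1+a\beta+c/\beta$. A function $\varphi$ on $(0,\infty)$ is *$(a,c,L)$-admissible* if, for all $\beta,\beta'>0$,
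$$\max\Big\{V(\beta),\frac{L}{V(\beta)}\Big\}\le\varphi(\beta)\le V(\beta)+L,\qquad \varphi(\beta')\le\rho(\beta,\beta')\,\varphi(\beta).$$

Under Assumptions 1 and 2 below, we prove two complementary statements.

- Every tuning curve satisfies $N\asymp\varphi$ for an admissible $\varphi$ (Theorem 2.5). Here $a$ and $c$ are the inverse quadratic growth constants of the primal and dual problems. Up to an absolute factor, $L$ is the square of the best error-bound constant over all penalties.
- For every admissible $\varphi$, the classic ADM has $N\asymp\varphi$ on some quadratic problem (Theorem 3.3).

Table 1.1 compares the band with the estimates $E\lesssim N\lesssim E^2$, using the relation $E\asymp V+\sqrt L$ from Remark 1.

**Table 1.1.** Bounds on $N(\beta)$, up to absolute constants

| | lower bound | upper bound |
|---|---|---|
| error-bound estimates | $V+\sqrt L$ | $V^2+L$ |
| this paper | $V+L/V$ | $V+L$ |

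Let $N_*:=\inf_\beta N(\beta)$. The classification implies that a tuning curve follows $V$ wherever it exceeds a fixed multiple of $N_*^2$. Below that level it can have on the order of $\log N_*$ separate wells. Minimizing $V$, even with exact constants, can cost $N_*^2$ iterations instead of $N_*$, and never costs more in order.

### 1.3. Assumptions

**Assumption 1.** The functions $f+\|\cdot\|^2_{P+A^TA}$ and $g+\|\cdot\|^2_{Q+B^TB}$ are strongly convex.

This makes the subproblems uniquely solvable. It holds for arbitrary $f,g$ if $A$ and $B$ have full column rank.

**Assumption 2.** Problem (1.1) has a KKT point $u^*$ for which $N(\beta)<\infty$ for at least one $\beta$.

This is global linear convergence to $u^*$, and it forces the KKT point to be unique modulo $\ker G$. It is the conclusion of [1, Theorem 3.4] in the four scenarios studied there, when $[A,B]$ has full row rank. We assume no smoothness or strong convexity of $f$ or $g$ themselves.

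### 1.4. Notation

Put $w=(x,y)$ and $K=[A,B]$. We move the origin to $u^*$ and define
$$F(w):=f(x^*+x)+g(y^*+y)-f(x^*)-g(y^*)-\langle\lambda^*,Kw\rangle .$$
The constraint becomes $Kw=0$. Both $F$ and its conjugate $F^*$ are nonnegative and vanish at $0$. In particular,
$$\langle\xi,w\rangle=F(w)+F^*(\xi)\ge0\qquad\text{for }\xi\in\partial F(w).\tag{1.3}$$
The KKT operator $T(w,\lambda):=(\partial F(w)-K^T\lambda,\ Kw)$ is monotone.

Let $a$ and $c$ be the least nonnegative constants such that
$$\|w\|_H^2\le2aF(w)\ \ \text{if }Kw=0,\qquad \|\lambda\|^2\le2cF^*(K^T\lambda),\tag{1.4}$$
whenever the function values are finite. These values are the primal and dual objective errors. Let $E(\beta)$ be the least constant $E\ge1$ such that
$$\|u\|_G\le E\|v\|_G\qquad\text{whenever }Gv\in T(u).\tag{1.5}$$
Finally, set
$$V(\beta):=1+a\beta+c/\beta,\qquad L:=ac+\inf_{\beta>0}E(\beta)^2 .\tag{1.6}$$
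Lemma 2.3 shows that all these constants are finite.

### 1.5. Organization

Section 2 derives the restrictions on a tuning curve. Section 3 constructs problems with prescribed curves. Section 4 gives consequences for choosing $\beta$, and Section 5 concludes.

## 2. Restrictions on the tuning curve

### 2.1. Basic inequalities

Write $\Delta u^k=u^k-u^{k-1}$. The optimality conditions of (1.2) say that $\xi^k\in\partial F(w^k)$, where
$$\xi^k=K^T\mu^k-\beta H\Delta w^k,\qquad \mu^k=\lambda^k+\beta A\Delta x^k,\qquad\Delta\lambda^k=-\beta Kw^k.\tag{2.1}$$
We set
$$\tilde u^k:=(w^k,\mu^k),\qquad d_k:=\|u^k\|_G,\qquad\delta_k:=\|\Delta u^k\|_G,\qquad m_k:=\langle\xi^k,w^k\rangle .$$
Then
$$-G\Delta u^k\in T(\tilde u^k),\qquad\|\tilde u^k-u^k\|_G\le\delta_k.\tag{2.2}$$
The first lemma collects standard facts; see [1, 10].

**Lemma 2.1.** *Any sequence satisfying the linear relations (2.1) obeys*
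$$d_{k-1}^2-d_k^2=2m_k+h_k,\qquad h_k:=\delta_k^2+2\langle\Delta\lambda^k,A\Delta x^k\rangle\in[0,2\delta_k^2].\tag{2.3}$$
*Along a run of (1.2), both $d_k$ and $\delta_k$ are nonincreasing, and*
$$\sum_{k\ge2}(2m_k+\delta_k^2)\le d_0^2.\tag{2.4}$$

*Proof.* By (2.1), $m_k=-\langle G\Delta u^k,u^k\rangle-\langle\Delta\lambda^k,A\Delta x^k\rangle$. Also $2|\langle\Delta\lambda^k,A\Delta x^k\rangle|\le\delta_k^2$. These give (2.3).

Along a run, $m_k\ge0$, so $d_k$ is nonincreasing. Applying (2.3) to the difference of the run and its shift, and using the monotonicity of $\partial F$, shows that $\delta_k$ is nonincreasing.

The $x$-part of $\xi^k$ is $A^T\lambda^k-\beta P\Delta x^k$. For $k\ge2$, the monotonicity of $\partial f$ therefore gives
$$2\langle\Delta\lambda^k,A\Delta x^k\rangle\ge\beta\|\Delta x^k\|_P^2-\beta\|\Delta x^{k-1}\|_P^2 .$$
Since $h_1\ge\beta\|\Delta x^1\|_P^2$, we get $\sum_{k=1}^nh_k\ge\sum_{k=2}^n\delta_k^2$. Summing (2.3) proves (2.4). □

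**Lemma 2.2.** *For all $\beta,\beta'>0$, we have $N(\beta')\le24\rho(\beta,\beta')N(\beta)$. In particular, $N$ is finite everywhere.*

*Proof.* Write $\rho=\rho(\beta,\beta')$ and assume $N(\beta)<\infty$. Choose $\sigma,\tau\in(0,1]$ with $\sigma/\tau=\beta'/\beta$ and $\sigma\tau=1/\rho$. Given a run $u'^k$ with penalty $\beta'$, put $\hat u^k:=(\sigma w'^k,\tau\lambda'^k)$. Together with $\tau\xi'^k$, this sequence satisfies (2.1) with penalty $\beta$. Moreover, $\|\hat u^k\|_G^2=\|u'^k\|_{G'}^2/\rho$.

Let $u^k$ be the run with penalty $\beta$ started at $\hat u^0$. By (1.3) and the Fenchel–Young inequality,
$$\begin{aligned}
\langle\xi^k-\tau\xi'^k,w^k-\sigma w'^k\rangle
&\ge m_k+\sigma\tau m_k'-\sigma\big(F^*(\xi^k)+F(w'^k)\big)-\tau\big(F^*(\xi'^k)+F(w^k)\big)\\
&\ge-(1-\sigma\tau)m'_k=-(\rho-1)\sigma\tau m_k'.
\end{aligned}$$
Applying (2.3) to $u-\hat u$ and then to $\hat u$ gives
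$$\|u^n-\hat u^n\|_G^2\le(\rho-1)\big(\|\hat u^0\|_G^2-\|\hat u^n\|_G^2\big).$$

Take $n=N(\beta)$. If the initial error is nonzero, the ratio $q=\|\hat u^n\|_G/\|\hat u^0\|_G$ satisfies $q\le\frac12+\sqrt{\rho(1-q^2)}$. This forces $q^2\le1-1/(16\rho)$. Hence $\lceil23\rho\rceil$ groups of $n$ steps halve the error of $u'$. □

### 2.2. Growth estimates

**Lemma 2.3.** *Fix $\beta$ and write $E=E(\beta)$.*

1. *If $Gv\in T(u^0)$, the run started at $u^0$ has $\delta_k\le4\|v\|_G$ for all $k$. Consequently $E\le8N(\beta)$.*
2. *We have $a\beta\le4E$ and $c/\beta\le2E$. Moreover, for all $w$,*
$$\|w\|_H^2\le\frac{8E}{\beta}F(w)+4E^2\|Kw\|^2.\tag{2.5}$$

*Proof.* 1. By (2.2) and the monotonicity of $T$,
$$\tfrac12\delta_1^2\le\delta_1^2+\langle\Delta\lambda^1,A\Delta x^1\rangle=\langle G\Delta u^1,\tilde u^1-u^0\rangle\le2\delta_1\|v\|_G .$$
Thus $\delta_k\le\delta_1\le4\|v\|_G$. It follows that $d_0/2\le d_0-d_{N(\beta)}\le4N(\beta)\|v\|_G$.

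2. For any $u^0=(w^0,\lambda^0)$, let $w$ minimize
$$F(w)-\langle\lambda^0,Kw\rangle+\frac{\beta E}2\|Kw\|^2+\frac\beta{2E}\|w-w^0\|_H^2 ,$$
which is strongly convex by Assumption 1. Put $\lambda=\lambda^0-\beta EKw$ and $u=(w,\lambda)$. Then
$$\xi:=K^T\lambda+\tfrac\beta EH(w^0-w)\in\partial F(w),\qquad G(u^0-u)/E\in T(u).$$
With $s:=\|u^0-u\|_G$, definition (1.5) gives $\|u\|_G\le s$. Hence $\|u^0\|_G\le2s$.

If $\lambda^0=0$, then
$$F(w^0)\ge\langle\xi,w^0-w\rangle=\frac{s^2}E+\langle\lambda,Kw^0\rangle\ge\frac{s^2}{2E}-\frac{\beta E}2\|Kw^0\|^2 .$$
Together with $\beta\|w^0\|_H^2\le4s^2$, this proves (2.5) and $a\beta\le4E$.

If $w^0=0$, then
$$F^*(K^T\lambda^0)\ge\langle w,K^T\lambda^0-\xi\rangle=\frac{s^2}E\ge\frac{\|\lambda^0\|^2}{4\beta E},$$
so $c/\beta\le2E$. □

In particular,
$$V(\beta)\le7E(\beta),\qquad L\le9E(\beta)^2.\tag{2.6}$$

The next estimates contain no penalty, so they carry information from one value of $\beta$ to all others. The first bounds the progress of an iteration from above.

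**Lemma 2.4.** *Let $\xi=K^T\lambda+He\in\partial F(w)$, $r=Kw$, and $m=\langle\xi,w\rangle$. Then*
$$m\le5\big(a\|e\|_H^2+c\|r\|^2\big),\tag{2.7}$$
$$\|w\|_H^2\le6am+104L\|r\|^2,\qquad\|\lambda\|^2\le4cm+64L\|e\|_H^2.\tag{2.8}$$

*Proof.* Fix any $\beta$, write $E=E(\beta)$, and choose $c'\in(c,c+\beta E]$. Then $c'/\beta\le3E$ and $ac'\le12E^2$.

The nonnegative convex function $\pi(t)=\inf\{F(z):Kz=t\}$ has conjugate $F^*\circ K^T$. By (1.4), its closure is at most $c\|t\|^2/2$. This closure is finite everywhere, so it equals $\pi$ [11, Theorem 7.4]. Hence for every $t$ there is a point $z(t)$ with
$$Kz(t)=t,\qquad F(z(t))\le\tfrac{c'}2\|t\|^2,\qquad\|z(t)\|_H\le4E\|t\|.\tag{2.9}$$
The last bound follows from (2.5).

Put $z_\pm=z(\pm2r)$. The points $(2w+z_-)/3$ and $(z_++z_-)/2$ lie in $\ker K$. By (1.4) and convexity,
$$\|2w+z_-\|_H^2\le12a\big(F(w)+c'\|r\|^2\big),\qquad\|z_++z_-\|_H^2\le16ac'\|r\|^2.\tag{2.10}$$
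Since $K(2w-z_+)=0$, the subgradient inequality at $w$ yields
$$\begin{aligned}
F(w)+m&\le F(z_+)+\langle He,2w-z_+\rangle\\
&\le2c'\|r\|^2+\|e\|_H\|2w+z_-\|_H+\|e\|_H\|z_++z_-\|_H\\
&\le2c'\|r\|^2+\big(3a\|e\|_H^2+F(w)+c'\|r\|^2\big)+\big(2a\|e\|_H^2+2c'\|r\|^2\big).
\end{aligned}$$
Letting $c'\downarrow c$ proves (2.7).

Next, (2.9), (2.10), and $F(w)\le m$ give
$$\|w\|_H^2\le\tfrac12\|2w+z_-\|_H^2+\tfrac12\|z_-\|_H^2\le6am+104E^2\|r\|^2 .$$
Finally, for $z=z(\lambda/c')$ we have $m\ge F^*(\xi)\ge\langle\xi,z\rangle-F(z)$. Therefore
$$c'm\ge\tfrac12\|\lambda\|^2-4E\|e\|_H\|\lambda\|\ge\tfrac14\|\lambda\|^2-16E^2\|e\|_H^2 .$$
Letting $c'\downarrow c$ and taking the infimum over $\beta$ proves (2.8). □

### 2.3. The band

**Theorem 2.5 (Necessity).** *Under Assumptions 1 and 2, for every $\beta>0$,*
$$V(\beta)+\frac L{V(\beta)}\ \lesssim\ N(\beta)\ \lesssim\ V(\beta)+L.\tag{2.11}$$
*Moreover, $N\asymp\varphi$ for an $(a,c,L)$-admissible function $\varphi$.*

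*Proof.* Suppose $Gv\in T(u)$, where $u=(w,\lambda)$ and $v=(v_w,v_\lambda)$. Lemma 2.4 applies with $e=\beta v_w$ and $r=v_\lambda/\beta$, and gives
$$m\le5(V-1)\|v\|_G^2,\qquad\|u\|_G^2\le6Vm+104L\|v\|_G^2.\tag{2.12}$$

*Upper bound.* By (2.2) and (2.12),
$$d_k^2\le2\|\tilde u^k\|_G^2+2\delta_k^2\le12Vm_k+210L\delta_k^2 .$$
Summing over $2\le k\le n$ and using Lemma 2.1, we obtain $(n-1)d_n^2\le210(V+L)d_0^2$. Hence $N\lesssim V+L$.

*Lower bound.* By (2.3) and (2.12), $d_{k-1}^2-d_k^2\le10V\delta_k^2$. Start at any $u^0$ with $Gv\in T(u^0)$. Lemma 2.3 then gives
$$\tfrac34d_0^2\le d_0^2-d_N^2\le160\,VN\|v\|_G^2 .$$
Thus $E^2\le214\,VN$. By (2.6), $L\lesssim VN$ and $V\le7E\le56N$.

*Admissibility.* The function $\varphi_0(\beta)=\inf_{\beta'}\rho(\beta,\beta')N(\beta')$ satisfies the slope condition of Definition 1.1. By Lemma 2.2, $N/24\le\varphi_0\le N$. The slope condition also holds for $V$, $L/V$, and $V+L$, and is preserved by maxima and minima. Hence
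$$\varphi=\min\big\{V+L,\ \max\{\varphi_0,V,L/V\}\big\}$$
is admissible, and (2.11) gives $\varphi\asymp N$. □

**Remark 1.** Inequalities (2.12) imply $E^2\le30V^2+104L$. Together with (2.6), this shows that $E(\beta)\asymp V(\beta)+\sqrt L$. Thus, up to constants, the error-bound constant has a single valley, however many the tuning curve has.

## 3. Realization of every admissible curve

We take three steps. First, we express the tuning curve of a family of quadratic problems through a linear differential equation. Next, we build a small problem that is slow at one chosen penalty. Finally, we take a direct sum of such problems.

### 3.1. A quadratic family

Let $M_a,M_c,\Omega$ be square matrices of equal size, with each of $M_a,M_c$ either positive definite or zero. Apply the classic ADM to
$$f(x_1,x_2)=\tfrac12\|x_1-\Omega x_2\|^2_{M_a^{-1}}+\tfrac12\|x_2\|^2_{M_c},\qquad g=0,\qquad x_1-y=0,\quad x_2=0.\tag{3.1}$$
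If $M_a=0$, the first term means the indicator function of $\{x_1=\Omega x_2\}$. Assumption 1 holds, the KKT point is $0$, and
$$s\in\partial f(x)\iff x_1=M_as_1+\Omega x_2,\quad s_2=-\Omega^Ts_1+M_cx_2.\tag{3.2}$$
Evaluating $f(x_1,0)$ and $f^*(0,\lambda_2)$ shows that the constants in (1.4) are $\|M_a\|$ and $\|M_c\|$.

Define
$$R=\begin{pmatrix}\beta M_a&\Omega\\-\Omega^T&M_c/\beta\end{pmatrix},\qquad
\Gamma(\beta)=\sup_{\|\psi(0)\|=1}\int_0^\infty\|R\psi(t)\|^2\,dt,$$
where $\dot\psi=-(R+\frac12I)\psi$. The first part of the next proof is the reduction underlying Spingarn's method of partial inverses [12].

**Lemma 3.1.** *For problem (3.1), $N(\beta)\asymp1+\Gamma(\beta)$ and $E(\beta)\asymp V(\beta)+\|\Omega\|$.*

*Proof.* Put $\zeta^k=(\sqrt\beta x_1^k,\lambda_2^k/\sqrt\beta)$ and $r^k=(\lambda_1^k/\sqrt\beta,\sqrt\beta x_2^k)$, so that $d_k^2=\|\zeta^k\|^2+\|r^k\|^2$. For $k\ge1$, the iteration gives
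$$\lambda_1^k=-\beta\Delta x_1^k,\qquad\Delta\lambda_2^k=-\beta x_2^k,\qquad\lambda^k\in\partial f(x^k).$$
By (3.2), these relations become
$$\zeta^k=Rr^k,\qquad\zeta^{k-1}=(I+R)r^k.\tag{3.3}$$
The symmetric part of $R$ is positive semidefinite, so $\|\zeta^k\|\le d_k\le\|\zeta^{k-1}\|$. Hence $\sum_k\|r^k\|^2<\infty$ and $\zeta^k\to0$.

Let $X=\sum_{k\ge1}r^k(r^k)^T$. Telescoping the outer products in (3.3) gives
$$(R+\tfrac12I)X+X(R+\tfrac12I)^T=\zeta^0(\zeta^0)^T .$$
All eigenvalues of $R+\frac12I$ have positive real part. This Lyapunov equation therefore has the unique solution $X=\int_0^\infty\psi\psi^Tdt$, where $\psi(0)=\zeta^0$. Consequently
$$\Gamma=\sup_{\|\zeta^0\|=1}\sum_{k\ge1}\|\zeta^k\|^2 .$$
It follows that $nd_{n+1}^2\le\Gamma d_0^2$, so $N\le4\Gamma+2$. Conversely, starting with $r^0=0$ and using $d_k\le2^{-\lfloor k/N\rfloor}d_0$ gives $1+\Gamma\le\frac43N$.

For the second claim, $Gv\in T(u)$ requires $\lambda_1=0$ and
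$$\|v\|_G^2=\|s-\lambda\|^2/\beta+\beta\|x_1-y\|^2+\beta\|x_2\|^2$$
for some $s\in\partial f(x)$. Since $y$ does not enter $\|u\|_G$, the worst case is $y=x_1$. The vectors $r=(s_1/\sqrt\beta,\sqrt\beta x_2)$ and $t=(s_2-\lambda_2)/\sqrt\beta$ are then arbitrary, and
$$\|v\|_G^2=\|r\|^2+\|t\|^2,\qquad\|u\|_G^2=\|Rr-(0,t)\|^2+\beta\|x_2\|^2 .$$
Thus $E\asymp1+\|R\|\asymp V+\|\Omega\|$. □

### 3.2. A block with one peak

A single damped oscillator is not always enough. If $c=0$, its damping only decreases as $\beta$ decreases, whereas we may need it to become faster. We therefore couple it to a second oscillator of the same frequency. At the chosen penalty, the second oscillator is too heavily damped to draw much energy from the first. It becomes effective when its own damping falls. This is the principle of the damped vibration absorber [13]. The proof uses cross terms of the kind familiar from hypocoercivity [14].

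**Lemma 3.2.** *Let $a,c\ge0$, $\beta_0>0$, and $\ell\ge V(\beta_0)$. There are $2\times2$ matrices in (3.1) with $\|M_a\|=a$, $\|M_c\|=c$, and $\|\Omega\|\asymp\sqrt\ell$ such that*
$$\Gamma(\beta_0)\ge\ell,\qquad\Gamma(\beta)\lesssim V(\beta)+\frac\ell{V(\beta)}+\frac\ell{\rho(\beta,\beta_0)}\quad\text{for all }\beta>0.\tag{3.4}$$

*Proof.* Replacing $(a,c,\beta)$ by $(a\beta_0,c/\beta_0,\beta/\beta_0)$, we may assume $\beta_0=1$. Exchanging the two halves of $\psi$ replaces $(M_a,M_c,\Omega,\beta)$ by $(M_c,M_a,-\Omega^T,1/\beta)$, so we may also assume $a\ge c$. Set
$$M_a=\operatorname{diag}(\min\{a,1\},a),\qquad M_c=\operatorname{diag}(\min\{c,1\},c),\qquad\Omega=\begin{pmatrix}\omega&0\\\kappa&\omega\end{pmatrix},$$
where $\omega=16\sqrt\ell$ and $\kappa=\sqrt{V(1)}\le\omega/16$.

Let $\alpha_i$ and $\eta_i$ be the diagonal entries of $\frac12I+\beta M_a$ and $\frac12I+M_c/\beta$. Then
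$$V_1:=\alpha_1+\eta_1\le\alpha_2+\eta_2=V.$$
The equation for $\psi=(p_1,p_2,q_1,q_2)$ reads
$$\begin{aligned}
\dot p_1&=-\alpha_1p_1-\omega q_1,&\dot q_1&=\omega p_1+\kappa p_2-\eta_1q_1,\\
\dot p_2&=-\alpha_2p_2-\kappa q_1-\omega q_2,\qquad&\dot q_2&=\omega p_2-\eta_2q_2 .
\end{aligned}$$

Let $\|\psi(0)\|=1$. Denote the $L^2(0,\infty)$ norms of $p_i,q_i,\psi$ by $\bar p_i,\bar q_i,Y$. Integrating the derivative of $\|\psi\|^2$ gives
$$\sum_{i=1}^2(\alpha_i\bar p_i^2+\eta_i\bar q_i^2)=\tfrac12.\tag{3.5}$$
The symmetric part $S$ of $R$ thus satisfies $\int\|S\psi\|^2\le V/2$. The singular values of its skew part lie in $[\omega-\kappa,\omega+\kappa]$. Hence
$$(\omega-\kappa)Y-\sqrt V\le\Big(\int_0^\infty\|R\psi\|^2dt\Big)^{1/2}\le(\omega+\kappa)Y+\sqrt V.\tag{3.6}$$

*Lower bound.* Let $\beta=1$ and $\psi(0)=(1,0,0,0)$. Integrating the derivative of $p_2^2+q_2^2$ gives
$$\alpha_2\bar p_2^2+\eta_2\bar q_2^2\le\kappa\bar q_1\bar p_2.$$
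In particular, $\bar p_2\le\kappa\bar q_1/\alpha_2$. Since $a\ge c$, we have $\alpha_2\ge\kappa^2/2$, so the right-hand side is at most $2\bar q_1^2$. Also $\alpha_1,\eta_1\le3/2$. Thus (3.5) gives $Y^2\ge1/7$, and (3.6) gives
$$\sqrt{\Gamma(1)}\ge(15/\sqrt7-1)\sqrt\ell\ge\sqrt\ell .$$

*Upper bound.* For arbitrary $\beta$ and unit $\psi(0)$, direct differentiation gives
$$\begin{aligned}
(p_1q_1)'&=\omega(p_1^2-q_1^2)+\kappa p_1p_2-(\alpha_1+\eta_1)p_1q_1,\\
(p_2q_2)'&=\omega(p_2^2-q_2^2)-\kappa q_1q_2-(\alpha_2+\eta_2)p_2q_2,\\
(p_1q_2-p_2q_1)'&=\kappa(q_1^2-p_2^2)-(\alpha_1+\eta_2)p_1q_2+(\alpha_2+\eta_1)p_2q_1 .
\end{aligned}$$
The integral of each left-hand side has absolute value at most $1/2$. By (3.5), $\alpha_i\bar p_i\le\sqrt V$ and $\eta_j\bar q_j\le\sqrt V$. So the integral of each term $(\alpha_i+\eta_j)p_iq_j$ has absolute value at most $2\sqrt VY$. With $D:=|\bar p_1^2-\bar q_1^2|+|\bar p_2^2-\bar q_2^2|$, we obtain
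$$D\le\frac{1+4\sqrt VY}\omega+\frac{Y^2}{32},\qquad\bar q_1^2\le\bar p_2^2+\frac{1+8\sqrt VY}{2\kappa}.\tag{3.7}$$

By (3.5), $\min\{\bar p_1^2,\bar q_1^2\}\le1/(2V_1)$ and $\min\{\bar p_2^2,\bar q_2^2\}\le1/(2V)$. This yields two estimates:
$$Y^2\le\frac2{V_1}+D,\qquad Y^2\le2\bar q_1^2+2\bar p_2^2+D\le\frac2V+5D+\frac{1+8\sqrt VY}\kappa .$$
Insert the bound on $D$ from (3.7), and absorb the terms linear in $Y$ by Young's inequality. Using $\kappa\le\omega$ and $1/t\le1/V+V/t^2$ for $t\in\{\kappa,\omega\}$, we get
$$Y^2\lesssim\frac1{V_1}+\frac V{\omega^2},\qquad Y^2\lesssim\frac1V+\frac V{\kappa^2}.$$
By (3.6),
$$\Gamma(\beta)\lesssim V+\frac\ell V+\ell\min\Big\{\frac1{V_1},\frac{V}{V(1)}\Big\}.$$

It remains to bound the minimum by $2/V+2/\rho(\beta,1)$. Suppose $\beta\ge1$.

- If $a\ge1$, then $V_1\ge\beta$.
- If $a<1$ and $1+a\beta\ge V/2$, then $V_1\ge V/2$.
- Otherwise $V\le2c/\beta$, so $V/V(1)\le2/\beta$.

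For $\beta\le1$, the same three cases apply with $(a,c,\beta)$ replaced by $(c,a,1/\beta)$. □

### 3.3. Assembling the curve

**Theorem 3.3 (Sufficiency).** *Let $\varphi$ be $(a,c,L)$-admissible. There is a problem of the form (3.1), with at most $12(1+\log_2L)$ primal variables, on which the classic ADM satisfies*
$$N(\beta)\asymp\varphi(\beta)\qquad\text{for all }\beta>0 .$$
*Its constants in (1.4) are exactly $a$ and $c$, and its third constant in (1.6) is within an absolute factor of $L$. If $a,c>0$, then $f$ is a strongly convex quadratic function.*

*Proof.* Let $\mathcal B$ consist of the points $2^j/a$ if $a>0$, and the points $c/2^j$ if $c>0$, for integers $0\le j\le\log_2L$. If $a=c=0$, let $\mathcal B=\{1\}$. For each $\beta_0\in\mathcal B$, take the block of Lemma 3.2 with $\ell=\varphi(\beta_0)$. Form the direct sum of these blocks.

Each block has six primal variables. The sum has constants $a$ and $c$, and its function $\Gamma$ is the maximum of those of the blocks. By Lemma 3.1, it satisfies Assumption 2.

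On $\mathcal B$ we have $V\le1+L+ac\le2L$, so every $\ell$ is at most $3L$. The largest $\ell$ is at least $L/2$: use $\varphi\ge V$ at the largest $j$, or use $\varphi\ge L$ if $a=c=0$. Hence $\|\Omega\|\asymp\sqrt L$, and Lemma 3.1 gives $E\asymp V+\sqrt L$. Since $\inf V=1+2\sqrt{ac}$, the third constant of the problem is comparable to $L$.

By (3.4) and admissibility,
$$N(\beta)\lesssim V(\beta)+\frac L{V(\beta)}+\max_{\beta_0\in\mathcal B}\frac{\varphi(\beta_0)}{\rho(\beta,\beta_0)}\le3\varphi(\beta).$$

For the reverse bound, suppose first that $V(\beta)\le3$ or $V(\beta)\ge L$. Then $V+L/V\asymp V+L$, so Theorem 2.5 gives $N(\beta)\gtrsim\varphi(\beta)$.

If $3<V(\beta)<L$, then $a\beta$ or $c/\beta$ lies in $(1,L)$. Some $\beta_0\in\mathcal B$ therefore has $\rho(\beta,\beta_0)\le2$. Lemmas 2.2, 3.1, and 3.2 give
$$N(\beta)\gtrsim N(\beta_0)\gtrsim\varphi(\beta_0)\ge\varphi(\beta)/2.\qquad\square$$

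## 4. Consequences for choosing the penalty

The corollaries below hold under Assumptions 1 and 2. Since $V+L/V\ge2\sqrt L$, Theorem 2.5 gives
$$L\lesssim N_*^2.\tag{4.1}$$
Combining Theorems 2.5 and 3.3 shows that nonlinearity, high dimension, and the proximal terms create no new curves.

**Corollary 4.1.** *Every tuning curve of (1.2) agrees on $(0,\infty)$, up to an absolute factor, with that of the classic ADM on a problem (3.1) with $O(1+\log N_*)$ variables.*

The next result measures how much the V-shaped formula captures.

**Corollary 4.2.**

1. *There is an absolute constant $C$ such that $N(\beta)\asymp V(\beta)$ whenever $N(\beta)\ge CN_*^2$.*
2. *If $V(\beta)\le2\inf V$, then $N(\beta)\lesssim N_*^2$.*
3. *There are problems (3.1) with strongly convex quadratic $f$ and arbitrarily large $N_*$ on which the minimizer of $V$ has $N\asymp N_*^2$.*

*Proof.* The first two claims follow from (2.11), (4.1), and $\inf V\lesssim N_*$. For the third, apply Theorem 3.3 with $a=c=1$, $L\ge2$, and $\varphi=\max\{V,L/V\}$. The minimizer of $V$ is $\beta=1$, while $N(1)\asymp L$ and $N_*\asymp\sqrt L$. □

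Call $\beta_1<\dots<\beta_J$ *$\Lambda$-separated wells* if each interval $(\beta_i,\beta_{i+1})$ contains a point where $N\ge\Lambda\max\{N(\beta_i),N(\beta_{i+1})\}$.

**Corollary 4.3.** *Fix $\Lambda$ larger than a suitable absolute constant. A tuning curve has $O(1+\log N_*)$ $\Lambda$-separated wells. This order is attained as $N_*\to\infty$, with a constant depending on $\Lambda$.*

*Proof.* Suppose $J\ge2$, and let $\beta'$ be a separating point. The convexity of $V$ and (2.11) give $V(\beta')\lesssim N(\beta')/\Lambda$. For large $\Lambda$, the upper bound in (2.11) then forces $N(\beta')\lesssim L$. Every well thus has $N\lesssim L/\Lambda$, and the lower bound places it in $\{3<V<L\}$.

This set is covered by two intervals with endpoint ratio $L$. By Lemma 2.2, consecutive wells differ by a factor of at least $\Lambda/24\ge2$. Hence $J\le2(1+\log_2L)$, and (4.1) applies.

For attainment, take $a=c=M\ge1$, $L=2M^2$, and
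$$\varphi(\beta)=\max\big\{V(\beta),\ Le^{-\operatorname{dist}(\ln\beta,\,2h\mathbb Z)}\big\}.$$
This function is admissible because $L/V\le V$. For fixed $h$ and large $M$, the second term dominates on $[M^{-1/2},M^{1/2}]$. There it oscillates by the factor $e^h$ on the order of $(\ln M)/h$ times. Choose $e^h$ to be a large absolute multiple of $\Lambda$ and apply Theorem 3.3. The resulting problem has $N_*\asymp Le^{-h}$. □

**Remark 2.** Convergence to a single KKT point is needed. Keep $g$ and the constraints of (3.1), with scalar $x_1,x_2$. Let $f=\frac12x_1^2$ on $\{x_2\ge\theta|x_1|\}$ and $f=+\infty$ elsewhere, where $0<\theta\le1$. The multipliers form a ray. Define $N$ using the distance to the KKT set.

With $t_k=|x_1^k|$ and $\nu_k=-\lambda_2^k/\beta$, the iteration is
$$(1+1/\beta)t_k=(t_{k-1}-\theta\nu_k)_+,\qquad\nu_k=(\nu_{k-1}+\theta t_k)_+ .$$
For $k\ge2$, the distance lies between $\sqrt\beta\,t_k$ and $\sqrt{2\beta}\,t_{k-1}$. Since $t_k$ is nonincreasing and $\nu_j\ge(j-1)\theta t_j$,
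$$t_k\le t_0\min\big\{(1+1/\beta)^{-k},\ (1+\theta^2k(k-1)/2)^{-1}\big\}.$$
From $\nu_0=0$ we also have $t_k\ge t_0(1-k/\beta-\theta^2k^2)$. Thus $N(\beta)\asymp1+\min\{\beta,1/\theta\}$.

A comparable admissible function would have $a=0$, since it is bounded, and $c,L\lesssim1$, by its value at $\beta=1$. It would then be $O(1)$ for all $\beta\ge1$, which is impossible as $\theta\to0$.

## 5. Conclusions

Under Assumptions 1 and 2, the tuning curves of (1.2) are, up to absolute constant factors, exactly the admissible functions of Definition 1.1. Two growth constants and one error-bound constant determine a band, and the only further restriction is the bound on the log-log slope.

The result concerns the worst-case time to halve the error, which can differ from the asymptotic rate of a particular run. We have not optimized the absolute constants. We have also not classified the curves for other dual step sizes or for problems with many KKT points, where Remark 2 shows that new shapes appear.
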